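\documentclass[prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\mathrm{d}x}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZB}{Z_\textrm{Bethe}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Low-temperature barriers to belief propagation for frustrated rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pairwise comparisons often contradict one another, so that every ranking violates some of them. Cantwell and Moore proposed finding good rankings by running belief propagation on a continuous spin system at low temperature. We prove limits on how far this method can be cooled. For any $m$ comparisons at inverse temperature $\beta$, the global optimum of the Bethe free energy predicts at most $(m\ln 4)/\beta$ violations, however many are unavoidable, and the constant $\ln 4$ is best possible. Other fixed points only postpone the problem. On each fixed graph, every fixed point predicts $O(1/\beta)$ violations, with a constant that can be superpolynomial in the size of the graph. If the graph is strongly connected, all the marginals converge weakly to the uniform distribution as $\beta\to\infty$. If in addition it is not a single cycle, then at low enough temperature every fixed point is linearly unstable under parallel updates, with any damping.
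\end{abstract}

\maketitle

Comparisons between objects rarely agree with any one ranking. Three teams can beat each other in a circle, and then every ordering has to treat some game as an upset. Finding the ordering with the fewest upsets is the minimum feedback arc set problem, which is NP-hard~\cite{karp}.

A physical approach is to treat the number of upsets as an energy and to estimate the Gibbs distribution by belief propagation (BP). This has been done with spins that take finitely many heights~\cite{zhao,xu}, and by Cantwell and Moore~\cite{cm} with spins in the unit interval. By repeatedly deleting the comparison that BP considers most doubtful, they obtained very good rankings of random directed graphs. Since the Gibbs distribution concentrates on optimal rankings as the temperature falls, one might hope that further cooling would bring the estimates of BP closer to those rankings.

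We work in the model of Ref.~\cite{cm}. The data are a directed graph $G$ with $n$ nodes and $m\ge1$ edges, where an edge $e=(i,j)$ says that $i$ should precede $j$. Repeated comparisons are parallel edges, and there are no self-loops or isolated nodes. Each node has a position $x_i\in[0,1]$, and $(i,j)$ is violated if $x_i\ge x_j$. Writing $q=\e^{-\beta}$ with $0<\beta<\infty$, and $\Theta$ for the step function, the partition function is
\begin{equation}
	Z=\int_{[0,1]^n}\prod_{(i,j)\in G}q^{\Theta(x_i-x_j)}\,\mathrm{d}\bm{x}\,.
\end{equation}
Let $\tau$ be the smallest number of violations in any ranking. Then $Z\le\e^{-\beta\tau}$, and the mean number of violations is at least $\tau$ at every temperature.

We will see that BP falls below this floor on every graph with a directed cycle, once it is cold enough. In turn, we (1)~prove a sharp bound on the energy at the optimum of the Bethe free energy; (2)~show that on a fixed graph all fixed points lose their energy as $\beta\to\infty$; (3)~show that they all become unstable if the graph is strongly connected and is not a cycle; and (4)~construct graphs on which one fixed point keeps its energy down to extremely low temperatures.

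Some neighboring facts are known. Without frustration the Bethe approximation can behave well: it is a lower bound for binary log-supermodular models~\cite{ruozzi}, and tree recursions give the asymptotic volume of the continuous hard-core polytope on regular graphs of large girth~\cite{gr}. For finite spins, the zero-temperature Bethe optimum solves a linear programming relaxation~\cite{wym}, and local relaxations of ordering problems have large integrality gaps~\cite{cmm,ghmrc}. Thus one expects the optimum to fail eventually, and our first result says by what temperature it must. That reasoning says nothing about other fixed points, which in other models can survive at arbitrarily low temperature~\cite{wym}. Failure of BP to converge has been noted for a related model with discrete heights~\cite{zhou}, but we know of no earlier theorem controlling all fixed points of a frustrated ranking model.

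We start from the variational form of the Bethe approximation~\cite{yfw}. A family of \emph{beliefs} consists of a probability density $f_i$ for each node, and a joint density $\mu_e$ with marginals $f_i$ and $f_j$ for each edge $e=(i,j)$. Let $S_i\le0$ and $S_e$ be their entropies, and let $I_e=S_i+S_j-S_e\ge0$ be the mutual information. Let $v_e$ be the probability under $\mu_e$ that $e$ is violated, so that $U=\sum_e v_e$ is the predicted number of violations. Then $\ln\ZB$ is the maximum of
\begin{equation}
	\Phi=S_\textrm{Bethe}-\beta U=\sum_i S_i-\sum_e\,(I_e+\beta v_e)\,,
	\label{eq:bethe}
\end{equation}
and we call beliefs that attain it \emph{optimal}. They exist by weak compactness, since $-S_i$, $I_e$, and $\mu_e(x_i>x_j)$ are nonnegative and weakly lower semicontinuous.

Let $F_i$ be the cumulative distribution function of $f_i$. An edge $e=(i,j)$ is violated whenever $x_j\le x<x_i$, so
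\begin{equation}
	F_j(x)-F_i(x)\le v_e\,.
	\label{eq:cdf}
\end{equation}
Suppose that $G$ is strongly connected. Summing Eq.~\eqref{eq:cdf} along paths gives $|F_i-F_j|\le U$ for any two nodes. Under $\mu_e$, the quantiles $F_i(x_i)$ and $F_j(x_j)$ are both uniform. Their difference has mean zero, and is at most $U$ unless $e$ is violated. Its positive part therefore has mean at most $U+v_e$, and
\begin{equation}
	\E\,\big|F_i(x_i)-F_j(x_j)\big|\le4U\,.
	\label{eq:quantile}
\end{equation}

Our first bound does not depend on the structure of the data at all.

\begin{theorem}
\label{thm:ln4}
For every $G$ and $\beta$, optimal beliefs satisfy
\begin{equation}
	U\le\frac{m\ln4}{\beta}\,.
	\label{eq:ln4}
\end{equation}
If $G$ is fixed and strongly connected, they satisfy $\beta U\to m$ as $\beta\to\infty$.
\end{theorem}

The reason is that violations can be traded for entropy by \emph{tiling}. Cut the unit interval into $k\ge2$ equal windows, and put a shrunken copy of each $f_i$ in each window. On an edge $e$, draw $(x_i,x_j)$ from $\mu_e$ and an independent uniform $R\in\{0,\dots,k-1\}$. The new joint belief is the law of
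\begin{equation}
	\Big(\frac{R+x_i}{k},\,\frac{R'+x_j}{k}\Big),\quad
	R'=R+\Theta(x_i-x_j)\bmod k\,.
\end{equation}
In words, $j$ escapes a violation by moving to the next window. Since $R'$ is also uniform and independent of $(x_i,x_j)$, the marginals are consistent. A violation survives only when $R=k-1$, so each $v_e$ is divided by $k$. The entropies $S_i$ are unchanged. The map from $(R,x_i,x_j)$ to the new pair is injective almost everywhere, and the new joint density at the image is $k\mu_e(x_i,x_j)$, so $S_e$ falls by $\ln k$. Altogether,
\begin{equation}
	S_\textrm{Bethe}\mapsto S_\textrm{Bethe}-m\ln k\,,\qquad U\mapsto U/k\,.
	\label{eq:tiling}
\end{equation}
Optimal beliefs cannot gain from $k=2$. Hence $\beta U/2\le m\ln2$, which is Eq.~\eqref{eq:ln4}.

For the limit, Eq.~\eqref{eq:tiling} also gives $\ZB(k\beta)\ge k^{-m}\ZB(\beta)$. As $\ZB$ is nonincreasing, it follows that $\beta^m\ZB(\beta)$ tends to its supremum as $\beta\to\infty$. This supremum is finite when $G$ is strongly connected. Indeed, $I_e$ is at least minus the entropy of the difference of the two quantiles, and a real variable with mean absolute value $a$ has entropy at most $\ln(2\e a)$. By Eq.~\eqref{eq:quantile},
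\begin{equation}
	\Phi\le m\ln(8\e U)-\beta U\le m\ln(8m/\beta)\,.
\end{equation}
Thus $\ZB(s\beta)/\ZB(\beta)\to s^{-m}$ for each $s>0$. Using the optimal beliefs for $\beta$ as a trial point at $s\beta$ gives $(s-1)\beta U\ge m\ln s-o(1)$. Letting $s$ approach $1$ from both sides shows that $\beta U\to m$. \done

The optimal beliefs therefore predict fewer violations than any ranking achieves as soon as $\beta>(m/\tau)\ln4$. At the value $q=2^{-10}$ used in Ref.~\cite{cm}, they never attribute upsets to more than one fifth of the comparisons.

The free energy is affected too. Placing the nodes independently in disjoint intervals of length $1/n$, in an optimal order, gives $\Phi=-n\ln n-\beta\tau$. Tiling with $k=2$ then yields
\begin{equation}
	\ln\ZB-\ln Z\ge\tfrac12(\beta\tau-m\ln4)-n\ln n\,.
	\label{eq:gap}
\end{equation}
When $m\gg n\ln n$, the error is $\Omega(m)$ once $\beta\tau/m$ exceeds $\ln4$ by a constant.

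Sparse random graphs fail as well, although they are locally treelike. Orient each edge of $G_{n,\lambda/n}$ by a fair coin. For fixed $\lambda>2$, the probability that the result is acyclic is exponentially small in $n$~\cite{rrw}. Now delete each edge with a probability $p>0$ small enough that $(1-p)\lambda>2$. The remaining graph is acyclic with probability at least $p^{\varepsilon n}\Pr[\tau\le\varepsilon n]$, so for some $\varepsilon>0$ we have $\tau>\varepsilon n$ with high probability. On the other hand, tiling independent uniform beliefs with $k=\lceil\beta\rceil$ gives $\ln\ZB\ge-m\ln(\beta+1)-m/2$. Hence for every $\lambda>2$ and every sufficiently large constant $\beta$, we have $\ln\ZB-\ln Z=\Omega(n)$ with high probability.

Tiling with two windows may look like a crude way to cheat. In fact there are graphs where nothing does better, and where the Bethe approximation is correct right up to our bound.

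\begin{theorem}
\label{thm:sharp}
Fix $0<b<\ln4$. There is a sequence of simple, strongly connected graphs with $m=n^{3/2}$ such that, at $\beta=bm/\tau$, optimal beliefs have $U=(1+o(1))\tau$, and $\ln\ZB=\ln Z+o(m)$. In particular, the constant in Eq.~\eqref{eq:ln4} cannot be lowered.
\end{theorem}

Arrange $L$ layers of $L$ nodes in a circle, and let every node point to every node in the next layer, so that $m=L^3$. Choosing one random node from each layer gives a directed cycle that contains each edge with probability $1/L^2$. Every cycle needs a violation, so $\tau\ge L^2$, and cutting the circle attains this. Thus $\beta=bL$. Placing the layers in consecutive intervals of length $1/L$ shows that
\begin{equation}
	\ln\ZB\ge-bm-o(m)\,,\quad \ln Z=-bm+o(m)\,.
	\label{eq:trial}
\end{equation}

Now take any beliefs and any one of these cycles. Label its nodes $0,\dots,L-1$, write $v_k$ and $I_k$ for the edge leaving $k$, and let $\sigma=\sum_kv_k$. We claim that, uniformly in the beliefs,
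\begin{equation}
	\frac1L\sum_kI_k\ge(1-\sigma)\ln4-o(1)\,.
	\label{eq:info}
\end{equation}
We may assume $\sigma\le1$. Cut $[0,1]$ into $N=\lfloor\sqrt L\rfloor$ intervals of equal mass under $f_0$, and let $Y_k\in\{1,\dots,N\}$ be the index of the interval containing $x_k$. We will show that $Y_k$ has substantial entropy, and that neighbors usually share it.

Applying Eq.~\eqref{eq:cdf} along both arcs of the cycle shows that the values of $F_k-F_0$ lie in an interval of length $\sigma$. So no value of $Y_k$ has probability above $\sigma+1/N$. A discrete variable whose most likely value has probability $p$ has entropy $H\ge(1-p)\ln4$~\cite{hr}. (For $p\ge1/2$ use concavity of the binary entropy, and for $p\le1/2$ use $H\ge-\ln p$.) Therefore
\begin{equation}
	H(Y_k)\ge(1-\sigma-1/N)\ln4\,.
\end{equation}
Next consider $Y_{k+1}-Y_k$ under the belief on the edge leaving $k$. The means of these differences sum to zero around the cycle, and the negative part of each has mean at most $Nv_k$. Hence $\sum_k\Pr[Y_{k+1}\ne Y_k]\le2N$. The average of these probabilities is at most $2/\sqrt L$, so by Fano's inequality and concavity the average of $H(Y_k|Y_{k+1})$ is $o(1)$. Since $I_k\ge H(Y_k)-H(Y_k|Y_{k+1})$, Eq.~\eqref{eq:info} follows.

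Let $\kappa=\min(b,\ln4-b)$. From Eq.~\eqref{eq:info} and $I_k\ge0$, the average of $I_k+\beta v_k$ around the cycle is at least $b+\kappa|\sigma-1|-o(1)$. For a random cycle the mean of $\sigma$ is $U/\tau$, so
\begin{equation}
	\Phi/m\le-b-\kappa\,|U/\tau-1|+o(1)\,.
\end{equation}
Comparing with Eq.~\eqref{eq:trial} proves the theorem. \done

Of course, BP need not find the optimal beliefs. It could settle on a different fixed point that describes a good ranking, and the tiled beliefs would then be harmless. We therefore examine the fixed points themselves.

Each end of an edge $e=(i,j)$ sends a cavity density, $\mu_{i\to e}$ or $\mu_{j\to e}$, with cumulative distribution function $M_{i\to e}$ or $M_{j\to e}$. The edge exerts a factor $A_e$ on its head $j$ and a factor $B_e$ on its tail $i$, where
\begin{equation}
\begin{aligned}
	A_e(x)&=q+(1-q)M_{i\to e}(x)\,,\\
	B_e(x)&=1-(1-q)M_{j\to e}(x)\,.
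\end{aligned}
\label{eq:factors}
\end{equation}
The BP update~\cite{cm} replaces $\mu_{i\to e}$ by the normalized product of the factors exerted on $i$ by edges other than $e$. It is continuous in $L^1$ and its outputs are uniformly Lipschitz, so fixed points exist by Schauder's theorem. At a fixed point the messages are smooth and positive. The belief $f_i$ is the normalized product of all the factors on $i$, and
\begin{equation}
	\mu_e(x_i,x_j)=\frac{1}{z_e}\,\mu_{i\to e}(x_i)\,\mu_{j\to e}(x_j)\,q^{\Theta(x_i-x_j)}\,,
	\label{eq:pair}
\end{equation}
where $z_e$ is a normalizing constant.

\begin{theorem}
\label{thm:all}
For every $G$ there is a constant $C_G$ such that, for all $\beta$, every fixed point has $U\le C_G/\beta$. If $G$ is strongly connected, then also $|F_i(x)-x|\le C_G/\beta$ for all $i$ and $x$.
\end{theorem}

For example, suppose that players stand in a line, each beats the next twice, and the last beats the first once. The best ranking is unique. Yet as $\beta\to\infty$, every fixed point gives every player the same uniform distribution of positions.

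To prove this we eliminate the messages. Define the \emph{gap} of $e=(i,j)$ as $g_e=A_eB_e/[(1-q)z_e]$. Since $f_i=\mu_{i\to e}B_e/z_e$ and $f_j=\mu_{j\to e}A_e/z_e$, we have $A_e'/A_e=f_i/g_e$ and $B_e'/B_e=-f_j/g_e$. Writing $y_e=f_if_j/g_e$, this gives the closed system
\begin{equation}
	g_e'=f_i-f_j\,,\qquad
	f_u'=\sum_{e\text{ into }u}y_e-\sum_{e\text{ out of }u}y_e\,.
	\label{eq:ode}
\end{equation}
(For hard constraints the gap is $F_i-F_j$, which also governs maximum-entropy order statistics with given marginals~\cite{bdfs}.)

There are two useful conservation laws. The sum of the gaps around any directed cycle is constant. So is $\sum_uf_u$, which must equal $n$ since each $f_u$ integrates to $1$. In particular, the average of the $F_u(x)$ is $x$, so the second claim of the theorem follows from the first and from $|F_i-F_j|\le U$.

The boundary values of the gaps encode the energy. If $P$ is the probability that $x_i\ge x_j$ under independent cavity densities, then $z_e=1-(1-q)P$ and $v_e=qP/z_e$. It follows that
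\begin{equation}
	g_e(0)=g_e(1)=c_e\,,\quad\text{where } c_e=v_e+\frac{1}{\e^\beta-1}\,.
	\label{eq:boundary}
\end{equation}
Finally, define the \emph{rate} $r_e=(f_i+f_j)/g_e$. As $A_e$ rises from $q$ to $1$ and $B_e$ falls from $1$ to $q$,
\begin{equation}
	\int_0^1r_e\,\dx=2\beta\,.
	\label{eq:rate}
\end{equation}
Low temperature thus forces large rates. We will show that, away from the endpoints, these can only occur around entire directed cycles.

From now on a \emph{solution} means any positive solution of Eq.~\eqref{eq:ode} on an interval. Multiplying all the $f_u$ and $g_e$ by one constant preserves solutions and their rates. We can also \emph{magnify} a solution at a point $x$ and scale $\ell$, replacing it by $f_u(x+\ell s)$ and $g_e(x+\ell s)/\ell$. This is a solution in $s$, with all rates multiplied by $\ell$.

Consider a sequence of solutions on a common neighborhood of $s=0$. Call an edge \emph{regular} if its rate is uniformly bounded on some fixed neighborhood of $0$, and \emph{singular} if its rate tends to infinity along some points $s\to0$. By passing to a subsequence we may assume that each edge is one or the other. For a set $D$ of nodes, write $f_D=\sum_{u\in D}f_u$.

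\begin{lemma}
\label{lem:singular}
Let $K$ be a connected component, ignoring directions, of the graph formed by the singular edges. Then $K$ is strongly connected. Moreover, along a subsequence there are constants $a,\delta>0$ such that $a\le f_u(s)/f_K(0)\le2$ for all nodes $u$ of $K$ and all $|s|\le\delta$.
\end{lemma}

We use induction on the number of edges of $K$. Constants below are uniform along the sequence, and we freely pass to subsequences and shrink the neighborhood of $0$.

Normalize so that $f_K(0)=1$. Every edge that touches $K$ without belonging to it is regular, and $y_e\le r_e\min(f_i,f_j)$. Hence $|f_K'|\le Cf_K$, and we may assume $f_K\le2$. For $e\in K$, the gap is then $2$-Lipschitz and at most $2/r_e$, so $g_e(0)\to0$. Call a set $D$ of nodes of $K$ \emph{closed} if no edge of $K$ enters it. For such a set,
\begin{equation}
	f_D'\le C-\sum_{e\text{ leaving }D}y_e\,.
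	\label{eq:closed}
\end{equation}
We refer to the strongly connected components of $K$ as \emph{blocks}.

First we bound the total density of each block from below. By Eq.~\eqref{eq:closed}, $f_D(s)-Cs$ is nonincreasing, so by Helly's theorem we may assume that $f_D$ converges pointwise for every closed $D$. A block $Q$ is the difference of two closed sets, namely its ancestors with and without $Q$. So $f_Q/|Q|$ converges pointwise to a function $\varphi_Q$, which has right and left limits $\varphi_Q^+$ and $\varphi_Q^-$ at $0$.

An edge of $K$ inside $Q$ lies on a directed cycle of $K$, whose constant total gap tends to zero. Its gap therefore tends to zero uniformly, and $\int_0^sf_u\to\int_0^s\varphi_Q$ for every $u\in Q$. If an edge of $K$ runs from $Q$ to another block $Q'$, positivity of its gap gives $\int_0^s(\varphi_Q-\varphi_{Q'})\ge0$ for $s$ of either sign. Hence
\begin{equation}
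	\varphi_Q^+\ge\varphi_{Q'}^+\,,\qquad\varphi_Q^-\le\varphi_{Q'}^-\,.
	\label{eq:jumps}
\end{equation}
So the blocks with $\varphi_Q^+>\varphi_Q^-$ together form a closed set. The limiting density of a closed set cannot jump upward, so there are no such blocks. Since $f_K$ is uniformly Lipschitz, no block jumps downward either.

Both inequalities in Eq.~\eqref{eq:jumps} are therefore equalities. As $K$ is connected, $\varphi_Q^\pm=1/|K|$ for every block, where $|K|$ counts nodes. For closed $D$ and $|s|\le\delta$, the value $f_D(s)$ lies between $f_D(\delta)-2C\delta$ and $f_D(-\delta)+2C\delta$. Taking $\delta$ small and going far enough along the sequence, it is within $1/(4n)$ of $|D|/|K|$. We conclude that on a fixed neighborhood of $0$,
\begin{equation}
	f_Q\ge\frac{1}{2n}\quad\text{for every block }Q\,.
	\label{eq:block}
\end{equation}

Second we bound each individual density from below, on a closed interval $J$ around $0$ inside that neighborhood. There is nothing to do for a block with one node. For a larger block $Q$, let $\ell\to0$ be the largest value of $g_e(0)$ over its edges. Conservation around cycles shows that at every $s$, the largest gap in $Q$ lies between $\ell/n$ and $n\ell$. We claim that there are constants $\eta>0$ and $C'\ge1$ such that, eventually,
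\begin{equation}
	f_u(s')\le C'f_u(s)
	\label{eq:harnack}
\end{equation}
for all $u\in Q$ and all $s,s'\in J$ with $|s-s'|\le\eta\ell$.

If not, then along a subsequence there are a node $u$ and points with $|s-s'|=o(\ell)$ and $f_u(s')/f_u(s)\to\infty$. Magnify at $s$ and scale $\ell$, and classify the edges again for the new sequence. Edges that touch $K$ without belonging to it remain regular. Along a subsequence, some fixed edge of $Q$ has magnified gap at least $1/n$ at the origin. This gap is $2$-Lipschitz and $f_K\le2$, so that edge is now regular too. There are two possibilities. If $u$ touches no singular edge, then the logarithm of its magnified density is uniformly Lipschitz near the origin. Otherwise $u$ lies in a singular component with fewer edges than $K$, and the induction hypothesis applies. Either way $f_u(s')/f_u(s)$ is bounded along a subsequence, a contradiction. This proves Eq.~\eqref{eq:harnack}.

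Now take any interval $W\subset J$ of length $4n^4\ell$. By Eq.~\eqref{eq:block}, some node of $Q$ has mass at least $2n^2\ell$ on $W$. Integrating $g_e'=f_i-f_j$ along a path shows that the masses of any two nodes of $Q$ differ by at most $n^2\ell$. So every $f_u$ with $u\in Q$ is at least $1/(4n^2)$ somewhere in $W$. Applying Eq.~\eqref{eq:harnack} at most $\lceil4n^4/\eta\rceil$ times gives $f_u\ge a$ throughout $W$, for a constant $a>0$. Since $W$ was arbitrary, this holds on all of $J$.

Finally, suppose an edge $e$ of $K$ joins two different blocks. It leaves the closed set of ancestors of its tail, so Eq.~\eqref{eq:closed} shows that $\int_Jy_e$ is bounded. But
\begin{equation}
	y_e(s)\ge\frac{a^2}{g_e(0)+2|s|}\,,
\end{equation}
and the integral of the right side diverges as $g_e(0)\to0$. Thus $K$ is a single block, proving the lemma.

Returning to Theorem~\ref{thm:all}, fix an edge $e$ and put $\ell=c_e/(2n)$. We claim that $c_er_e(x)$ is bounded over all $\beta$, all fixed points, and all $x$. Within distance $\ell$ of an endpoint this is immediate: $g_e$ is $n$-Lipschitz, so $g_e\ge c_e/2$ and $c_er_e\le2n$.

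Suppose then that $c_er_e(x)\to\infty$ along a sequence of fixed points and of points $x\in[\ell,1-\ell]$. Magnifying at $x$ and scale $\ell$ gives solutions on $[-1,1]$ for which $e$ is singular. By Lemma~\ref{lem:singular}, $e$ lies on a directed cycle of singular edges. Since the densities are at most $n$, the magnified gaps on this cycle all tend to zero at the origin. However, their sum is constant, and by Eq.~\eqref{eq:boundary} it is at least $c_e/\ell=2n$. This contradiction proves the claim. Equation~\eqref{eq:rate} now shows that $\beta c_e$ is bounded, and $v_e\le c_e$. \done

The order $1/\beta$ is correct whenever $G$ has a directed cycle. Every gap on that cycle is at most $U+n/(\e^\beta-1)$, so Eq.~\eqref{eq:rate} gives $U\ge1/\beta-n/(\e^\beta-1)$.

We ask next whether these fixed points attract the iteration. By Eq.~\eqref{eq:quantile}, small energy locks the quantiles of neighboring nodes together. A smooth perturbation then crosses each edge almost unchanged, and it is amplified wherever the graph branches.

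\begin{theorem}
\label{thm:unstable}
Let $G$ be strongly connected and not a single directed cycle, so that its mean degree $\lambda=2m/n$ exceeds $2$. Fix $1<\rho<\lambda-1$. For all sufficiently large $\beta$, the linearization of the parallel BP update at every fixed point has a real eigenvalue greater than $\rho$.
\end{theorem}

To turn this picture into an eigenvalue, we adapt the correspondence between non-backtracking operators and the Bethe Hessian~\cite{wf,skz}. We perturb $\ln\mu_{i\to e}$ by a function $\xi_{i\to e}$. Additive constants are removed by normalization, so we take it in the space $\mathcal H_i$ of mean-zero functions in $L^2(f_i)$. For $e=(i,j)$ write $\xi_e=(\xi_{i\to e},\xi_{j\to e})$, and define $P_e$ on $\mathcal H_i\oplus\mathcal H_j$ by
\begin{equation}
	P_e(\phi_i,\phi_j)=\big(\E[\phi_j(x_j)\,|\,x_i],\ \E[\phi_i(x_i)\,|\,x_j]\big)\,,
\end{equation}
with expectations under $\mu_e$. This is a self-adjoint contraction, and it is compact since $\mu_e/(f_if_j)$ is bounded. Differentiating the logarithms of the factors in Eq.~\eqref{eq:factors}, the linearized update is
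\begin{equation}
	(T\xi)_{i\to e}=\sum_{e'\ni i,\ e'\ne e}(P_{e'}\xi_{e'})_i\,.
\end{equation}

For $0\le z<1$, define a compact self-adjoint operator on $\bigoplus_i\mathcal H_i$ by
\begin{equation}
	(\Lambda_z\phi)_i=\sum_{e\ni i}\big(zP_e(1+zP_e)^{-1}\phi_e\big)_i\,,
\end{equation}
where $\phi_e$ is the pair of components of $\phi$ at the ends of $e$. Suppose that $\Lambda_z\phi=\phi\ne0$, and set $\xi_e=(1+zP_e)^{-1}\phi_e$. Then $\phi_i=z\sum_{e\ni i}(P_e\xi_e)_i$ and $\xi_{i\to e}=\phi_i-z(P_e\xi_e)_i$. Hence $\xi=zT\xi$ with $\xi\ne0$, and $1/z$ is an eigenvalue of $T$. The top of the spectrum of $\Lambda_z$ is continuous in $z$ and vanishes at $z=0$. So it suffices to show that it exceeds $1$ at $z=1/\rho$.

Take $\phi_i=F_i-\tfrac12$. Then $\|\phi\|^2=n/12$ and $\|\phi_e\|^2=1/6$, while Eq.~\eqref{eq:quantile} gives
\begin{equation}
	\langle\phi_e,(1-P_e)\phi_e\rangle=\E\big(F_i(x_i)-F_j(x_j)\big)^2\le4U\,.
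\end{equation}
For $p\in[-1,1]$ we have
\begin{equation}
	\frac{zp}{1+zp}\ge\frac{z}{1+z}-\frac{z(1-p)}{1-z^2}\,.
\end{equation}
Applying this to the spectrum of each $P_e$,
\begin{equation}
	\frac{\langle\phi,\Lambda_z\phi\rangle}{\|\phi\|^2}
	\ge\frac{\lambda z}{1+z}-\frac{24\lambda z\,U}{1-z^2}\,.
\end{equation}
At $z=1/\rho$ the first term is $\lambda/(\rho+1)>1$. By Theorem~\ref{thm:all}, the second tends to zero uniformly over fixed points. \done

Damping replaces $T$ by $1-\gamma+\gamma T$ for some $0<\gamma\le1$. A real eigenvalue above $1$ stays above $1$, so no choice of damping restores stability.

Finally, we ask how cold is cold enough. Our compactness argument gives no value for $C_G$, and Theorem~\ref{thm:ln4} might suggest that $C_G=O(m)$. This is false: a fixed point can keep its energy long after it has ceased to be optimal.

\begin{theorem}
\label{thm:slow}
For infinitely many $n$ there is a graph with $n$ nodes, $O(n)$ edges, and $\tau=1$, which has a fixed point with $U\ge1/4$ at some $\beta=\exp(\Omega(n^{1/3}))$.
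\end{theorem}

Start with the line of players above, on nodes $1,\dots,L$ with $L=2h$ large. There are two edges from each $k<L$ to $k+1$, and one back edge from $L$ to $1$. Put $\epsilon_r=2^{-2^r}$ and $q=\epsilon_{h-1}$. We hold each player in place with leaves, attaching $Nk$ leaves that point to $k$ and $N(L+1-k)$ leaves that $k$ points to. Leaves send uniform messages, so the normalized product of their factors is
\begin{equation}
	w_k(x)\propto[q+(1-q)x]^{Nk}\,[1-(1-q)x]^{N(L+1-k)}.
\end{equation}
The variable $[q+(1-q)x]/(1+q)$ is within $q$ of $x$, and under $w_k$ it has a truncated Beta distribution. Before truncation, its mean is within $1/[N(L+1)]$ of $k/(L+1)$, and its variance is at most $1/[4N(L+1)]$. Let $N$ be a large constant times $L$. By Chebyshev's inequality, $w_k$ then has mass at least $63/64$ on the interval $J_k$ of length $1/(L+1)$ centered at $k/(L+1)$. Note that $n=\Theta(L^3)$, and that $J_h$ and $J_{h+1}$ meet at $1/2$.

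Consider the messages among the players that satisfy the following conditions.
(i)~Every message from $k$ is at most $16w_k$ pointwise.
(ii)~For $k>h$, a message from $k$ along an outgoing edge has mass at most $\max(q,\epsilon_{k-h})$ on $[0,\frac12]$.
(iii)~For $k\le h$, a message from $k$ along an incoming edge has mass at most $\max(q,\epsilon_{h+1-k})$ on $[\frac12,1]$.
This set is closed and convex in $L^1$, and it contains the densities $w_k$ conditioned on $J_k$. We check that the update preserves it.

By (i), each message from $k$ has mass at least $1/2$ on $J_k$. So each factor exerted on $k$ by an edge of the line is at least $1/2$ on $J_k$. An update that does not use the back edge's factor multiplies $w_k$ by at most three such factors, so its normalizing constant is at least $1/16$, giving (i).

The remaining updates are those from $1$ and $L$ into the line. They multiply $w_k$ by one factor from the line and one from the back edge, which is at least $q$, so the normalizing constant is at least $q/4$. By (ii) and (iii), one of these two factors is at most $2q$ on $[0,\frac12]$, and the other is at most $2q$ on $[\frac12,1]$. The new message is therefore at most $8w_k$.

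For (ii), the new message is at most $16w_k$ times the two factors coming from $k-1$, and $w_k$ has mass at most $1/64$ on $[0,\frac12]$. For $k=h+1$ the new mass there is at most $1/4=\epsilon_1$. For $k>h+1$, each of the two factors is at most $2\max(q,\epsilon_{k-h-1})$ there, so the new mass is at most $\max(q,\epsilon_{k-h-1})^2\le\max(q,\epsilon_{k-h})$. Condition (iii) is symmetric.

Schauder's theorem gives a fixed point in this set, and the messages to the leaves are then determined. On the back edge, independent cavity variables satisfy $x_L<x_1$ with probability at most $2q$. By Eq.~\eqref{eq:pair}, that edge is violated with probability at least $(1-2q)/(3-2q)\ge1/4$. Since $\beta=2^{h-1}\ln2$, the theorem follows. \done

In conclusion, the low-temperature limit of this continuous BP does not describe the ground states of any frustrated instance. The optimal beliefs undercount violations once $\beta$ exceeds $(m/\tau)\ln4$, and there are graphs on which they are asymptotically correct up to that point. Other fixed points can last much longer, but on each fixed graph all of them eventually lose their energy. On strongly connected graphs other than cycles, their marginals become uniform and they become unstable.

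These results do not contradict the experiments of Ref.~\cite{cm}, and they do not bound the quality of the rankings found by decimation. Decimation only asks which $v_e$ is largest, and tiling divides all the $v_e$ by the same factor. It remains open how much their ratios reveal about a minimum feedback arc set, whether sequential updates can restore stability, and how large $C_G$ can be.

\end{document}
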